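# ON VARIATIONAL INEQUALITIES IN NON-BARRELLED SPACES

Claude

*Autonomous unpublished manuscript*

Let a convex subset of a locally convex space be compact and sequentially compact. We show that all variational inequalities on it with a weak\*-continuous operator are solvable if and only if the set is limited, and we give the corresponding criterion for multivalued operators. Solvability fails on the unit ball of $\ell_p$, $1<p<\infty$, with the weak topology. There we find the exact worst-case gap for operators bounded by $1$; for $p=2$ it is $\frac12e^{-3/2}$.

## 1. Introduction and problem setting.

Throughout, $X$ is a real, separated, locally convex space, its dual $X^*$ carries the weak\* topology, and $C\subset X$ is nonempty, compact and convex. We call $T:C\rightrightarrows X^*$ *admissible* if it is upper semicontinuous with nonempty, compact, convex values. The *variational inequality problem* asks for $\bar u,\bar y$ with

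$$\bar u\in C,\quad \bar y\in T(\bar u),\quad \langle v-\bar u,\bar y\rangle\ge0\quad\forall v\in C.\tag{1}$$

The distance of a pair $u\in C$, $y\in T(u)$ from being a solution is measured by the *gap*

$$\gamma(u,y):=\max_{v\in C}\langle u-v,y\rangle\ \ge 0.$$

In the *quasi-variational inequality problem* one is also given a continuous mapping $S:C\rightrightarrows C$ with nonempty, compact, convex values, and one seeks $\bar u,\bar y$ with

$$\bar u\in S(\bar u),\quad \bar y\in T(\bar u),\quad \langle v-\bar u,\bar y\rangle\ge0\quad\forall v\in S(\bar u).\tag{2}$$

Browder [3] solved (1) for mappings that are upper semicontinuous into the strong dual. Noor and Oettli [13, Theorem 4, Corollary 1] solved (1) and (2) for all admissible $T$, under the assumption that $X$ is barrelled. This assumption excludes every infinite-dimensional Banach space with its weak topology. It is not needed in (1) if $T$ is monotone [13, Corollary 2]. But it cannot simply be deleted: Frasca and Villani [8] found a continuous affine operator for which (1) has no solution on a ball of Hilbert space.

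We ask what exactly barrelledness has to supply, and how large the gap can be when it is missing.

Write $|y|_C:=\max_{u\in C}|\langle u,y\rangle|$ and $C^\perp:=\{y\in X^*\mid |y|_C=0\}$. The set $C$ is *limited* if $|y_n|_C\to0$ for every null sequence $(y_n)$ in $X^*$; see [2], [9]. For multivalued mappings we need a variant. A sequence *approaches* a set $D$ if every open set containing $D$ contains all but finitely many of its terms. We call $C$ *set-limited* if $|y_n|_C\to0$ whenever $(y_n)$ approaches a nonempty, compact, convex set $D\subset C^\perp$.

Our answers are as follows.

* Let $C$ be sequentially compact. Then (1) is solvable for all continuous single-valued $T$ iff $C$ is limited, and for all admissible $T$ iff $C$ is set-limited. When the condition fails, some operator depending on just one linear functional of $u$ has its gap bounded away from zero.
* For the weakly compact convex sets of a Banach space, three natural versions of the existence theorem are equivalent to the Dunford–Pettis property, the DP\* property and the Schur property, respectively.
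* Let $C$ be the unit ball of $\ell_p$ with the weak topology, where $1<p<\infty$ and $1/p+1/q=1$. Every admissible $T$ bounded by $1$ has a point with gap at most

$$\kappa_p:=\frac1p\exp\Big(\frac{1-q^p}{q}\Big),\tag{3}$$

and no smaller constant will do.

Sequential compactness is automatic if $X$ is metrizable, or is a Banach space with its weak topology. Without it the two conditions remain necessary, but limitedness is no longer sufficient (Example 2). For such sets we obtain a criterion only when the range of $T$ is prescribed (Corollary 2).

Apart from [8], the closest earlier results known to us are those of Ricceri [14] and of Ernst and Théra [6]. The first gives solutions for weak\*-continuous operators on closed convex sets with nonempty relative interior, under a coercivity condition. The second shows that a bounded linear operator in Hilbert space yields solvable problems on all bounded closed convex sets iff it is pseudomonotone in the sense of Brézis. There the operator is fixed and the set varies, whereas we fix the set. The constant (3) is an analogue, for variational inequalities, of Goebel's minimal displacement [10]. We know of no earlier study of it.

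Section 2 proves sufficiency by reduction to [13], and Section 3 proves necessity. Section 4 treats particular spaces. In Section 5 we determine the worst-case gap.

## 2. Existence results.

We use the following two results.

**(A)** (Grothendieck [11]) A set of continuous real functions on a compact space that is compact for pointwise convergence is also sequentially compact for it.

**(B)** (Noor and Oettli [13, Theorem 2]) Let $B$ be a nonempty, compact, convex subset of a separated locally convex space. Let $T:C\rightrightarrows B$ be upper semicontinuous with nonempty, compact, convex values, and let $S$ be as in (2). Let $f:C\times B\to\mathbb R$ be continuous, and quasiconvex in its first argument. Then there are $\bar u\in S(\bar u)$ and $\bar y\in T(\bar u)$ with $f(v,\bar y)\ge f(\bar u,\bar y)$ for all $v\in S(\bar u)$.

**Lemma 1.** *Let $(y_n)$ approach a nonempty, compact, convex set $B\subset X^*$. Then there are $y\in B$ and a subsequence along which $(y_n-y)$ approaches the nonempty, compact, convex set $D:=(B-y)\cap C^\perp$.*

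*Proof.* The set $B\cup\{y_n\mid n\ge1\}$ is compact. By (A), applied to its restriction to $C$, some subsequence converges pointwise on $C$. This subsequence has cluster points in $X^*$. They all lie in $B$ and they all agree on $C$. Let $y$ be one of them. Along the subsequence, $(y_n-y)$ stays in a compact set and has all its cluster points in $D$. Hence it approaches $D$. □

**Theorem 1.** *Let $C$ be sequentially compact, let $T$ be admissible, and let one of the following assumptions hold:*

(i) *$C$ is limited and $T$ is single-valued;*

(ii) *$C$ is set-limited.*

*Then* (2) *has a solution for every $S$. In particular,* (1) *has a solution.*

*Proof.* Let $y_n\in T(u_n)$ with $u_n\in C$. Passing to a subsequence, we may assume that $u_n\to u$. Then $(y_n)$ approaches $T(u)$. Apply Lemma 1 with $B=T(u)$, noting that $D=\{0\}$ in case (i). In both cases we obtain a further subsequence and $y\in T(u)$ with $|y_n-y|_C\to0$.

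Let $E$ be the Banach space of continuous affine functions on $C$, and let $\rho:X^*\to E$ be the restriction map. We have shown that $\rho T(C)$ is norm compact. Its closed convex hull $B'$ is therefore norm compact, and on $B'$ the norm topology equals the pointwise topology. So $\rho T:C\rightrightarrows B'$ is upper semicontinuous with nonempty, compact, convex values. The function $f(v,a):=a(v)$ is continuous on $C\times B'$ and affine in $v$. Now (B) gives a solution of (2). □

**Remark 1.** In a barrelled space, compact subsets of $X^*$ are equicontinuous, so every $C$ is set-limited. In the proofs of Theorem 4 and Corollary 1 of [13], barrelledness serves only to solve a problem of the form (2). Both results therefore hold in any $X$, provided the set $C$ occurring in them is sequentially compact and set-limited.

## 3. Unsolvable problems.

In this section $C$ need not be sequentially compact unless we say so. The construction rests on the dentability of weakly compact sets, in the following form.

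**(C)** (Namioka and Asplund [12]) Let $K$ be a nonempty, weakly compact, convex subset of a separable Banach space, and let $\varepsilon>0$. Then there is a closed convex set $K'\subset K$ with $K'\ne K$ and $\operatorname{diam}(K\setminus K')\le\varepsilon$.

We also need a standard boundedness principle.

**Lemma 2.** *A seminorm $\varphi$ on the span of $C$ that is lower semicontinuous on $C$ is bounded on $C$.*

*Proof.* By Baire's theorem, $\varphi\le m$ on some nonempty, relatively open subset of $C$. As $C$ is bounded, this subset contains $(1-t)u_0+tC$ for some $u_0\in C$ and $t\in(0,1)$. Hence $t\varphi(v)\le m+\varphi(u_0)$ for all $v\in C$. □

**Theorem 2.** *Let the following assumptions hold:*

(i) *$(y_n)$ approaches a nonempty, compact, convex set $D\subset C^\perp$;*

(ii) *$|y_n|_C$ does not tend to $0$.*

*Then there is an admissible $T$ with*

$$\inf\{\gamma(u,y)\mid u\in C,\ y\in T(u)\}>0.$$

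*It depends on $u$ only through one functional $y_0\in X^*$, and $T(C)$ lies in a multiple of the absolutely convex hull of $D\cup\{y_n\mid n\ge1\}$. If $D=\{0\}$, then $T$ is single-valued and continuous.*

*Proof.* By (i), $y_n\to0$ pointwise on $C$. Pass to a subsequence, and multiply the sequence and $D$ by a suitable nonzero scalar. Then there are $v_n\in C$ with $\langle v_n,y_n\rangle\le-1$ for all $n$. By Lemma 2 there is $M\ge1$ with $|y_n|_C\le M$ for all $n$. Put $c:=1/(8M)$. After passing to a further subsequence we have $|\langle v_n,y_{n+1}\rangle|\le c$ for all $n$.

We claim that

$$\min_{v\in C}\langle v,y\rangle\le-c\qquad\forall y\in[y_n,y_{n+1}],\ \forall n.\tag{4}$$

Write $y=ty_n+(1-t)y_{n+1}$. If $t\ge2c$, then $\langle v_n,y\rangle\le-2c+c=-c$. If $t<2c$, then $\langle v_{n+1},y\rangle\le tM-(1-t)\le-\frac12$. This proves (4).

Next we find a slice of $C$ on which almost all $y_n$ are small. Define $J:C\to c_0$ by $Ju:=(\langle u,y_n\rangle)_{n\ge1}$. This map is affine, bounded and coordinatewise continuous, hence continuous into the weak topology of $c_0$. Apply (C) to $K:=J(C)$ with $\varepsilon=c/4$, and choose $u_0\in C$ with $Ju_0\notin K'$.

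The set $K'$ is compact and convex in $\mathbb R^{\mathbb N}$, so it can be strictly separated from $Ju_0$ by a finite linear combination of coordinates. This gives $y_0\in\operatorname{span}\{y_n\}$ and $\alpha\in\mathbb R$ such that

$$\Sigma:=\{u\in C\mid\langle u,y_0\rangle<\alpha\}$$

contains $u_0$ and satisfies $J(\Sigma)\subset K\setminus K'$. Since $Ju_0\in c_0$, there is $N$ with

$$|\langle u,y_n\rangle|\le c/2\qquad\forall u\in\Sigma,\ \forall n\ge N.\tag{5}$$

Multiplying $y_0$ and $\alpha$ by a small positive number, we may assume that $|y_0|_C\le c/8$.

For $t>0$ define $y(t)$ as follows. Set $y(t):=y_N$ for $t\ge1/N$, set $y(1/n):=y_n$ for $n\ge N$, and interpolate affinely in between. Let $Y(t):=\{y(t)\}$ for $t>0$, and $Y(t):=D$ for $t\le0$.

Every open set containing $D$ contains $D+V$ for some open convex neighbourhood $V$ of $0$. The convex set $D+V$ contains almost all $y_n$, and hence contains $y(t)$ for all small $t>0$. So $Y$ is upper semicontinuous, and

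$$T(u):=y_0+Y\big(\alpha-\langle u,y_0\rangle\big)$$

is admissible. It has the form required in the theorem, and it remains to estimate the gap.

If $u\notin\Sigma$, then every $y\in T(u)$ agrees with $y_0$ on $C$. Hence

$$\gamma(u,y)\ge\langle u-u_0,y_0\rangle\ge\alpha-\langle u_0,y_0\rangle>0,$$

and this bound does not depend on $u$.

If $u\in\Sigma$, then $T(u)=\{y_0+y(t)\}$ for some $t>0$. By (4) there is $v\in C$ with $\langle v,y(t)\rangle\le-c$. By (5),

$$\langle u-v,\,y_0+y(t)\rangle\ge-\frac c4-\frac c2+c=\frac c4.\qquad\square$$

Theorems 1 and 2 together give the criterion.

**Corollary 1.** *Let $C$ be sequentially compact. Then the following statements are equivalent:*

(a) *$C$ is set-limited;*

(b) *problem* (2) *is solvable for every admissible $T$ and every $S$;*

(c) *problem* (1) *is solvable for every admissible $T$;*

(d) *for every admissible $T$, the infimum of $\gamma$ over the graph of $T$ is $0$.*

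*The equivalence remains true if "set-limited" is replaced by "limited" and "admissible" by "single-valued and continuous".*

Suppose, then, that all compact convex subsets of $X$ are sequentially compact. By Remark 1, Theorem 4 and Corollary 1 of [13] are valid in $X$ exactly when all these sets are set-limited.

We also obtain a converse to (B) for the duality pairing. It requires no sequential compactness.

**Corollary 2.** *Let $B\subset X^*$ be nonempty, compact and convex, with $B=-B$. Then* (1) *is solvable for every admissible $T$ with values in $B$ if and only if $\langle\cdot,\cdot\rangle$ is continuous on $C\times B$.*

*Proof.* Sufficiency follows from (B). Suppose that the pairing is discontinuous on $C\times B$. Then $B$ is not equicontinuous on $C$, so it is not totally bounded for $|\cdot|_C$. Choose a sequence in $B$ with no $|\cdot|_C$-Cauchy subsequence. Lemma 1 turns it into a sequence in $2B$ satisfying the assumptions of Theorem 2, with $D\subset2B$. A positive multiple of the resulting $T$ has its values in $B$. □

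## 4. Special spaces.

A subset of a Banach space $E$ is a *Dunford–Pettis set* if every weakly null sequence in $E^*$ tends to $0$ uniformly on it.

**Corollary 3.** *Let $C$ be a nonempty, weakly compact, convex subset of a Banach space $E$, equipped with the weak topology. Then* (1) *is solvable*

(a) *for all weak-to-weak continuous $T:C\to E^*$ iff $C$ is a Dunford–Pettis set;*

(b) *for all weak-to-weak\* continuous $T:C\to E^*$ iff $C$ is limited;*

(c) *for all admissible $T:C\rightrightarrows E^*$ iff $C$ is norm compact.*

*Proof.* By the Eberlein–Šmulian theorem, $C$ is sequentially compact. For (a), apply Corollary 1 with $X=E^{**}$ in its weak\* topology. For (b), apply it with $X=E$ in its weak topology.

For (c), note that $T(C)$ is weak\* compact and hence bounded. So we may apply Corollary 2 to the unit ball $B$ of $E^*$. If $C$ is norm compact, the pairing is continuous on $C\times B$. Conversely, suppose that it is continuous. Then $u\mapsto\|u-u_0\|=\max_{y\in B}\langle u-u_0,y\rangle$ is weakly continuous on $C$ for each $u_0\in C$. Hence the weak and norm topologies agree on $C$. □

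By Krein's theorem, closed convex hulls of weakly compact sets are weakly compact. So the solvability statements in (a), (b) and (c) hold for all $C\subset E$ exactly when $E$ has the Dunford–Pettis property, the DP\* property and the Schur property, respectively; see [1], [4] for these notions.

The three statements are different. In $\ell_1$ all of them hold. In $\ell_\infty$ only the first two hold, so that the single-valued existence theorem is true there while the multivalued one is false. In $L^1[0,1]$ and $C[0,1]$ only the first holds. In an infinite-dimensional reflexive space none holds.

Among incomplete normed spaces both kinds of behaviour occur.

**Example 1.** Let $X$ be $L^p[0,1]$, $2<p\le\infty$, equipped with the norm of $L^2$. It is not barrelled, and $X^*=L^2$. We show that (1) is solvable for all $C$ and all admissible $T$ if and only if $p=\infty$.

Let $p<\infty$ and $1/p+1/q=1$. Take disjoint sets $A_n$ of measure $2^{-n}$, and put $x_n:=2^{n/p}1_{A_n}$ and $y_n:=2^{n/q}1_{A_n}$. Since $\|x_n\|_2\to0$, the closed convex hull $C$ of $\{x_n\}$ in $L^2$ is compact. By Fatou's lemma it lies in $L^p$. We have $y_n\to0$ pointwise on $L^p$, but $\langle x_n,y_n\rangle=1$. So $C$ is not limited.

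Let $p=\infty$. By Lemma 2, any $C$ is bounded in $L^\infty$, say by $M$. Let $(y_n)$ approach a compact set $D\subset C^\perp$. Then $(y_n)$ lies in a weakly compact subset of $L^1$, so it is uniformly integrable. For $x,x'\in C$ and $k>0$ we have

$$|\langle x-x',y_n\rangle|\le k\|x-x'\|_2+2M\int_{\{|y_n|>k\}}|y_n|.$$

Thus $(y_n)$ is equicontinuous on $C$. It tends to $0$ pointwise on $C$, hence uniformly. So $C$ is set-limited.

The next example shows that sequential compactness cannot be omitted from Theorem 1(i).

**Example 2.** We start from an affine problem of the kind found in [8]. Let $H:=L^2[0,1]$, $(Aw)(t):=tw(t)$ and $b(t):=(1-t)/2$.

No $w$ in the unit ball $B_H$ maximizes $\langle\cdot,Aw+b\rangle$ over $B_H$. Indeed, such a $w$ would satisfy $Aw+b=\nu w$ with $\nu\ge0$, where $\nu=0$ unless $\|w\|=1$. Then $w(t)=(1-t)/(2(\nu-t))$. This function is not in $H$ if $0\le\nu<1$, and it has norm at most $\frac12$ if $\nu\ge1$.

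Let $i:H\to\ell_\infty$ be a linear isometry. Then $i^*$ maps the unit ball $P$ of $\ell_\infty^*$ onto $B_H$. Since $\ell_\infty$ is injective, there is a bounded operator $\tilde A$ on $\ell_\infty$ with $\tilde Ai=iA$. Choose $\tilde b\in\ell_\infty^*$ with $i^*\tilde b=b$.

Let $X:=\mathbb R^{\ell_\infty}\times\ell_\infty$, where the first factor has the product topology and the second has the weak topology. Regard $P$ as a subset of the first factor, and put

$$C:=\{(\mu,ii^*\mu)\mid\mu\in P\},\qquad T(\mu,ii^*\mu):=(0,\,-\tilde A^*\mu-\tilde b).$$

Then $C$ is compact and convex, and $T$ is continuous. The set $C$ is limited, because the first factor is barrelled and the second has the DP\* property. Since $A$ is self-adjoint,

$$\big\langle(\mu',ii^*\mu'),\,T(\mu,ii^*\mu)\big\rangle=-\langle i^*\mu',\,Ai^*\mu+b\rangle\qquad\forall\mu,\mu'\in P.$$

A solution of (1) would therefore give a point $w=i^*\mu$ of the kind just excluded.

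## 5. Approximate solutions.

Let now $X=\ell_p$ with the weak topology, where $1<p<\infty$ and $1/p+1/q=1$. Let $C$ and $B$ be the closed unit balls of $\ell_p$ and $\ell_q$. On both balls the topology is that of coordinatewise convergence, and

$$\gamma(u,y)=\|y\|+\langle u,y\rangle.$$

The set $C$ is not limited, so by Theorem 2 the gap can be bounded away from zero. We determine how far.

**Theorem 3.** *Let $\kappa_p$ be given by* (3).

(a) *For every admissible $T:C\rightrightarrows B$ there are $\bar u\in C$ and $\bar y\in T(\bar u)$ with $\gamma(\bar u,\bar y)\le\kappa_p$.*

(b) *For every $\delta\in(0,\kappa_p)$ there is a continuous $T:C\to B$ with $\gamma(u,T(u))\ge\delta$ for all $u\in C$.*

The idea is that a weakly continuous reply to $y$ may read the coordinates of $y$ one at a time. It must then spend its norm without knowing how much of $y$ is still to come. The rule used below is inspired by the threat-based strategies for one-way trading in [5].

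Put $\theta:=\exp(1-q^p)\in(0,1)$, so that $\kappa_p=\theta^{1/q}/p$. For $0\le s\le1$ define

$$\lambda(s):=\frac1q\max\{s,\theta\}^{-1/p},\qquad\Lambda(s):=\int_0^s\lambda .$$

Then

$$\int_0^1\lambda^p=q^{-p}\Big(1+\ln\frac1\theta\Big)=1.\tag{6}$$

The derivative of $s^{1/q}$ equals $\lambda$ on $[\theta,1]$ and is at least $\lambda$ on $(0,\theta]$. Moreover $\Lambda(\theta)=\theta^{1/q}/q=\theta^{1/q}-\kappa_p$. Hence

$$\Lambda(s)\ge s^{1/q}-\kappa_p\quad\text{on }[0,1],\qquad\text{with equality on }[\theta,1].\tag{7}$$

The next lemma says that the constant in (7) cannot be lowered under the constraint (6), even in a discrete version.

**Lemma 3.** *Let $0<\delta<\kappa_p$, and let $N$ be so large that $h:=N^{-1/q}<\kappa_p-\delta$. Then there are no real numbers $a_1,\dots,a_N$ with $\sum_k|a_k|^p\le1$ and*

$$h\,(a_1+\dots+a_k)\ge(k/N)^{1/q}-\delta\qquad(k=1,\dots,N).\tag{8}$$

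*Proof.* Suppose that such numbers exist. Let $a(s):=N^{1/p}a_k$ for $(k-1)/N<s\le k/N$, and let $A(s):=\int_0^sa$. Then $\int_0^1|a|^p\le1$, and $A(k/N)$ is the left-hand side of (8).

Let $s\in[\theta,1]$ and $k:=\lceil Ns\rceil$. Hölder's inequality gives $|A(s)-A(k/N)|\le h$. So by (7) and (8),

$$A(s)-\Lambda(s)\ge\kappa_p-\delta-h=:\varepsilon>0\qquad\forall s\in[\theta,1].$$

The function $w:=\lambda^{p-1}$ is positive, Lipschitz and non-increasing, and it is constant on $[0,\theta]$. Integration by parts yields

$$\int_0^1w\,(a-\lambda)=w(1)\big(A(1)-\Lambda(1)\big)-\int_\theta^1w'\,(A-\Lambda)\ge\varepsilon\,w(\theta)>0.$$

By (6) it follows that $\int_0^1wa>1$. But (6) also gives $\int_0^1w^q=1$, so $\int_0^1wa\le1$ by Hölder's inequality. This is a contradiction. □

*Proof of Theorem 3.* (a) For $y=(\eta_j)\in B$ let $s_0:=0$ and $s_j:=|\eta_1|^q+\dots+|\eta_j|^q$. Define $F(y)=(F_j(y))_{j\ge1}$ by

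$$F_j(y):=-\frac{\Lambda(s_j)-\Lambda(s_{j-1})}{\eta_j}\quad\text{if }\eta_j\ne0,\qquad F_j(y):=0\quad\text{if }\eta_j=0.$$

Since $s_j-s_{j-1}=|\eta_j|^q$, Hölder's inequality gives

$$|F_j(y)|^p\le\int_{s_{j-1}}^{s_j}\lambda^p .$$

Thus $F(y)\in C$ by (6).

Each $F_j$ depends only on $\eta_1,\dots,\eta_j$. It is clearly continuous where $\eta_j\ne0$, and it is continuous where $\eta_j=0$ because $|F_j(y)|\le\lambda(0)|\eta_j|^{q-1}$. Hence $F:B\to C$ is continuous. Summing over $j$ and using (7), we obtain

$$\gamma(F(y),y)=\|y\|-\Lambda(\|y\|^q)\le\kappa_p\qquad\forall y\in B.\tag{9}$$

The mapping $(u,y)\mapsto\{F(y)\}\times T(u)$ of the compact convex set $C\times B$ into itself is upper semicontinuous with nonempty, compact, convex values. By the Kakutani–Fan fixed point theorem [7] there are $\bar u=F(\bar y)$ and $\bar y\in T(\bar u)$. Now (9) proves (a).

(b) Choose $N$ and $h$ as in Lemma 3, and split $\mathbb N$ into $N$ infinite sets $I_1,\dots,I_N$. For each $k$, list the unit coordinate vectors supported in $I_k$ as $e_1,e_2,\dots$. Form the polygonal path on $(0,1]$ that takes the value $e_n$ at $1/n$, and divide it by its norm. Call the result $z_k(t)$, and put $z_k(0):=0$.

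Then $z_k(t)$ is supported in $I_k$, and $\|z_k(t)\|=1$ for $t>0$. The path $z_k$ is norm continuous on $(0,1]$ and weakly continuous on $[0,1]$.

Starting from $t_1\equiv1$, define recursively, for $u\in C$,

$$T_k(u):=h\sum_{j=1}^kz_j\big(t_j(u)\big)\qquad(1\le k\le N),$$

$$t_{k+1}(u):=\min\Big\{t_k(u),\ \max\big\{0,\ \delta-\gamma(u,T_k(u))\big\}\Big\}\qquad(1\le k<N).$$

Thus $1=t_1\ge t_2\ge\dots\ge t_N\ge0$.

We show by induction that every $t_k$ is continuous on $C$. Assume this for $t_1,\dots,t_k$. On the open set $\{t_k>0\}$ all of these functions are positive, so $T_k$ is continuous there into the norm topology of $\ell_q$. Hence $\gamma(u,T_k(u))$, and with it $t_{k+1}(u)$, is continuous on this set. At a zero of $t_k$, continuity follows from $0\le t_{k+1}\le t_k$.

Consequently $T:=T_N$ is continuous. Its summands have disjoint supports, so $\|T(u)\|^q\le Nh^q=1$. Thus $T$ maps $C$ into $B$.

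Fix $u\in C$, and let $m$ be the largest index with $t_m(u)>0$. Then $T(u)=T_m(u)$. If $m<N$, then $t_{m+1}(u)=0$, which means that $\gamma(u,T(u))\ge\delta$.

Let $m=N$, and suppose that $\gamma(u,T(u))<\delta$. Since $t_2(u),\dots,t_N(u)$ are positive, we then have $\gamma(u,T_k(u))<\delta$ for all $k=1,\dots,N$. Put $a_j:=-\langle u,z_j(t_j(u))\rangle$. The supports are disjoint, so $\sum_j|a_j|^p\le\|u\|^p\le1$. Moreover

$$\gamma(u,T_k(u))=(k/N)^{1/q}-h\,(a_1+\dots+a_k).$$

Hence (8) holds, contrary to Lemma 3. □

The case $p=2$, after translation and scaling, reads as follows.

**Corollary 4.** *Let $C$ be a closed ball of radius $R>0$ in a separable, infinite-dimensional Hilbert space $H$. Let $T:C\to H$ be weak-to-weak continuous with $\|T(u)\|\le M$ for all $u\in C$. Then there is $\bar u\in C$ with*

$$\langle v-\bar u,T(\bar u)\rangle\ge-\tfrac12e^{-3/2}\,RM\qquad\forall v\in C.$$

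*The constant $\frac12e^{-3/2}=0.1115\ldots$ is best possible.*

**Remark 2.** The fixed point argument in (a) applies to any continuous $F:B\to C$. Together with (b) it shows that

$$\sup_{T}\ \inf_{u\in C}\gamma(u,T(u))\;=\;\kappa_p\;=\;\min_{F}\ \sup_{y\in B}\gamma(F(y),y),$$

where $T:C\to B$ and $F:B\to C$ range over the continuous mappings. Thus $\kappa_p$ is also the least uniform error with which a norming vector can be chosen as a weakly continuous function of $y\in B$.

**Remark 3.** We have $\kappa_p\to1/e$ as $p\to1$, and $p\kappa_p\to e^{1-e}$ as $p\to\infty$. All the balls in question have Hausdorff measure of noncompactness $1$. So, although the worst-case gap is positive whenever a weakly compact convex set is not norm compact (by Theorem 2, as in Corollary 3(c)), it has no positive lower bound in terms of that measure alone.
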